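# Randomly Perturbed Integer Discrete Flows Are Hard to Learn under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether any training method can fit data generated by an integer discrete flow. We take a flow with independent latents, random 3:1 channel splits and arbitrary translation networks, and we add noise to its biases and linear input-to-output weights. Assume that learning with errors (LWE) is hard, and that the noise moves translations by a number of bins that is a small power of the dimension. We prove that every polynomial-time learner then loses $\Omega(4^{-H})$ bits per dimension, where $H$ is the entropy of one latent. We determine the loss up to two bits per sample for learners that know all parameters but one matrix. A version for statistical-query learners needs no hardness assumption. For linear flows of constant depth with bounded weights and discrete Gaussian latents, straight-through training loses $O(4^{-H})$, so no gradient estimator improves the order of its loss. Finally, when the weight noise exceeds the usual initialization scale by a small power of the dimension, efficient learners need $\Omega(L)$ bits per dimension at depth $L$, even for data with one bit of entropy per dimension.

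## 1 Introduction

An integer discrete flow (IDF) is a learned bijection of $\mathbb Z^d$ whose output can be handed directly to an entropy coder (Hoogeboom et al., 2019). Its layers contain rounding, so it is trained with the biased straight-through estimator. Van den Berg et al. (2021) examined two suspected weaknesses of these models. They proved that IDFs can factorize every finitely supported distribution, and they found experimentally that reducing gradient bias does not improve compression. They also distinguished a third possible obstacle, the difficulty of the discrete optimization problem itself, and suggested trying further estimators. This leaves a basic question open: when an IDF that reaches the entropy exists, can any efficient method find it, or find another compressor that is as good?

We show that the answer is no under a standard lattice assumption. Hard instances arise from *every* choice of translation networks after a random perturbation, provided that the perturbation moves translations by $d^{\Omega(1)}$ bins and the channels are split at random. The cause is that two consecutive layers often update the same coordinate. A continuous flow depends only on the sum of the two translations. An integer flow also depends on their difference, and we prove that this dependence is pseudorandom. We first compute its cost in bits. We then show that, for shallow linear flows with Gaussian latents, straight-through training pays only a constant multiple of this unavoidable cost. Lastly, we show that under a stronger perturbation the pseudorandom bits of one pair of layers seed the next pair, so that the cost grows at least linearly with depth.

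## 2 Related work

**Gradient estimators.** Discrete flows were introduced by Tran et al. (2019) and Hoogeboom et al. (2019). Hesselink and Aziz (2020) and van den Berg et al. (2021) compare estimators for them empirically. Schoenbauer et al. (2024) relate a broad class of estimators for weight quantization to the straight-through estimator. Our lower bounds do not depend on the estimator or on the model being trained.

**Lattice problems.** LWE is due to Regev (2009). Banerjee et al. (2012) showed that rounding can replace its noise, and Boneh et al. (2013) obtained hardness for non-uniform samples by sampling preimages. We use both ideas. For two layers with weights uniform modulo one, our pseudorandomness lemma is close to their results. Bruna et al. (2021) and Gupte et al. (2022) treat short real secrets with continuous Gaussian inputs, and Song et al. (2021) apply this setting to periodic neurons. Here we need small Gaussian weights together with integer inputs whose distribution is dictated by the flow.

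**Hardness of learning networks.** Cryptographic limits on learning distributions go back to Kearns et al. (1994), and the link between pseudorandomness and incompressibility to Yao (1982). Daniely and Vardi (2020) prove hardness for random weights and a specially chosen input distribution. Daniely et al. (2023) prove it for perturbations of specially chosen weights. In our results neither the unperturbed networks nor the base distribution is chosen by the reduction. Our unconditional bound uses a variance argument in the style of Shamir (2018).

## 3 Background: integer flows and learners

### 3.1 Perturbed flows

We describe flows in the generative direction. The dimension $d$ is a large multiple of 32, and the depth $L\le\mathrm{poly}(d)$ is even. Logarithms are in base two.

The latent $z=y^0$ has independent coordinates with a common law $p$ of entropy $H$, supported on integers of size at most $\mathrm{poly}(d)$. Layer $l$ has a uniformly random set $B_l$ of $d/4$ coordinates, with complement $A_l$. This is the split produced by a random channel permutation in the IDF architecture. The layer fixes the coordinates in $A_l$ and sets

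$$y^{l}_{B_l}=y^{l-1}_{B_l}+\big\lfloor t_l(y^{l-1}_{A_l})+W_l\,y^{l-1}_{A_l}+c_l\big\rceil . \tag{1}$$

The data point is $x=y^L$. For any fixed parameters its entropy is $dH$, because the flow is a bijection.

The networks $t_l$ are arbitrary polynomial-size maps satisfying $\|t_l(y)\|\le 2^{\mathrm{poly}(d)}(1+\|y\|)$, such as ReLU networks. The perturbation consists of matrices $W_l$ with $N(0,\tau^2)$ entries, where $\tau\le\mathrm{poly}(d)$, and biases $c_l$ with entries uniform on $[-\frac12,\frac12]$. All these random choices are independent. Taking $t_l=0$ and $\tau=d^{-1/2}$ gives a linear IDF at the usual initialization scale.

We assume that $p$ has *width* $\omega\ge1$, meaning that two independent draws differ by at least $\omega$ with probability at least $1/4$. A fair bit has width 1, and a discrete Gaussian of large scale $\sigma$ has width $\sigma$. The strength of the perturbation is measured by

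$$\Gamma=d\,\min\{1,\tau^2\omega^2\}.$$

Roughly, $\sqrt\Gamma$ is the number of bins by which $W_l$ moves a translation, capped at $\sqrt d$. It can be large for a small perturbation. If $\omega=d^{1/4}$ and $\tau=d^{-0.7}$, then $\Gamma=d^{0.1}$ while $\|W_l\|\to0$ in probability.

### 3.2 Learners

A *learner* receives independent samples of $x$ and outputs a code length function $\ell$ with $\sum_x2^{-\ell(x)}\le1$. It is *efficient* if training and evaluation of $\ell$ have polynomial-size circuits. This covers the negative log-likelihood of a trained IDF or autoregressive model. After prefixing message lengths, it also covers any efficient lossless compressor.

Unless stated otherwise, probabilities are over the flow, the training, and a fresh test point $x$. We write $\mathrm{negl}$ for a quantity smaller than every inverse polynomial, and $c,C$ for positive constants.

**Assumption (LWE).** For every constant $C$ there are a modulus $k^C\le q\le\mathrm{poly}(k)$ and an error law on $[-k^{-C},k^{-C}]$ with the following property. For a uniform secret $u\in\{\pm1\}^k$, polynomial-size circuits have negligible advantage in distinguishing samples $(a,\langle a,u\rangle+e \bmod 1)$ from samples $(a,v)$. Here $a$ is uniform on $\{0,\frac1q,\dots,\frac{q-1}q\}^k$ and $v$ is independent and uniform on $[0,1)$.

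This follows from ordinary decision LWE with polynomial modulus and inverse-polynomial noise rate, by the binary-secret reduction of Brakerski et al. (2013). A secret in $\{0,1\}^k$ becomes one in $\{\pm1\}^k$ on replacing $v$ by $2v-\sum_j a_j$.

We write computations with real numbers. Polynomially many bits suffice, because the uniform biases make it exponentially unlikely that truncation changes a rounding.

## 4 Can an efficient learner reach the entropy of an IDF?

Consider first two layers that update one coordinate with opposite weights:

$$x_b=z_b+\lfloor s\cdot z_a+\tfrac14\rceil+\lfloor -s\cdot z_a+\tfrac14\rceil .$$

Without rounding, they add the constant $\frac12$. With rounding, they add 0 or 1 according to the value of $s\cdot z_a \bmod 1$. Let $z_b$ be a fair bit. A coder who knows $s$ pays one bit for $x_b$, whereas a coder to whom the added bit looks like a fair coin pays 1.5 bits. The general form of this example is a standard dithering identity.

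**Lemma 1.** *If $U$ is uniform modulo 1, then $\lfloor\alpha+U\rceil+\lfloor\beta-U\rceil$ has the law of $\lfloor\alpha+\beta\rfloor+\xi$, where $\xi$ is Bernoulli with mean equal to the fractional part of $\alpha+\beta$.*

Indeed, both rounding errors are uniform on $[-\frac12,\frac12]$. The sum is therefore an integer with mean $\alpha+\beta$, and almost surely lies at distance less than 1 from that mean.

Now group the layers into pairs $(l,l+1)$ with $l$ odd. For one pair, put

$$S=B_l\cap B_{l+1},\qquad F=A_l\cap A_{l+1}.$$

Then $\mathbb E|S|=d/16$ and $|F|\ge d/2$. The $S\times F$ blocks of $W_l$ and $W_{l+1}$ can be written as $V+G$ and $V-G$, where $V$ and $G$ are independent with $N(0,\tau^2/2)$ entries. We call $G$ the *key* of the pair.

For $i\in S$, let $\alpha_i$ and $\beta_i$ be the two numbers rounded in (1). Neither layer reads a coordinate in $S$. Hence the key enters only by adding $(Gy_F)_i$ to $\alpha_i$ and subtracting it from $\beta_i$.

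The *noisy version* of the pair replaces $\lfloor\alpha_i\rceil+\lfloor\beta_i\rceil$ by $\lfloor\alpha_i+\beta_i\rfloor+\xi_i$ for each $i\in S$. Here $\xi_i$ is a fresh Bernoulli bit whose mean $f_i$ is the fractional part of $\alpha_i+\beta_i$. This version does not depend on the key.

**Lemma 2.** *Assume LWE and fix $0<\varepsilon\le1$. Suppose that either*

*(a) $J=1$ and $\Gamma\ge d^\varepsilon$, or*

*(b) $J=L/2$ and $\tau^2d\ge d^\varepsilon$.*

*Then polynomially many samples of the flow are computationally indistinguishable from samples of the model whose first $J$ pairs are noisy. This holds even when all parameters except the keys of those pairs are revealed.*

The reduction hides the LWE secret in the signs of blocks of Gaussian weights, which leaves their distribution exactly unchanged. It then matches an LWE sample one block at a time by rejection sampling. See Appendix A for the proof.

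To express the cost in bits, let $Z\sim p$, let $\xi_f$ be an independent Bernoulli bit of mean $f$, and define

$$\Delta(p)=\int_0^1\big[H(Z+\xi_f)-H(Z)\big]\,df .$$

For a fair bit, $\Delta=1/(4\ln2)\approx0.36$. Let $\theta$ denote all parameters except the first key. Let $\tilde P_\theta$ be the model with only the first pair noisy, and put $\ell^*(x)=-\log\tilde P_\theta(x)$.

**Theorem 3.** *The code length $\ell^*$ is efficiently computable from $\theta$. On samples of the true flow,*

$$\mathbb E\,\ell^*(x)=d\Big(H+\frac{\Delta(p)}{16}\Big),\qquad\text{and}\qquad \Delta(p)\ge\frac{4^{-H}}{3\ln 2}.$$

*Assume LWE and $\Gamma\ge d^\varepsilon$ for a fixed $\varepsilon>0$. Then every efficient learner, even one that is given $\theta$, satisfies*

$$\Pr[\ell(x)\le\ell^*(x)-b]\le2^{-b}+\mathrm{negl}\quad\text{for all }b\ge0,$$

*and $\mathbb E\,\ell(x)\ge\mathbb E\,\ell^*(x)-2$ for large $d$.*

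Thus $H+\Delta(p)/16$ is the optimal efficient rate given $\theta$, to within $2/d$, and it is a lower bound for learners that see only samples. The inverse of (1) is an IDF with rate $H$, so the gap is not due to a lack of flexibility. The proof is in Appendix B.

## 5 Would a better gradient estimator help?

Theorem 3 covers polynomial-time training with any estimator. For methods that see the data only through approximate averages, the hardness assumption can be removed and $\Gamma$ can be much smaller.

A *statistical-query learner* (Kearns, 1998) adaptively chooses functions $\phi:\mathbb Z^d\to[-1,1]$ and receives their means under the data law up to an adversarial error $\eta$. Its computation is unrestricted. Each coordinate of an expected clipped gradient is such a query after rescaling, whatever the estimator. So is a finite difference of a clipped loss.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every statistical-query learner that knows $\theta$ and makes $N$ queries of tolerance $\eta$, there are valid answers under which*

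$$\Pr[\ell(x)\le\ell^*(x)-b]\le 2^{-b}+\Big(\frac{8N}{\eta^2}+1\Big)\,d\,e^{-c\Gamma}.$$

At $\tau=d^{-1/2}$ we have $\Gamma=\min\{d,\omega^2\}$. The factor $e^{c\Gamma}$ is therefore doubly exponential in the latent bit depth $\log\omega$, until it reaches $e^{cd}$. Appendix C contains the proof.

We next ask how close straight-through training comes to these bounds. We train the linear IDF

$$r_i=x_i-\lfloor w_i\cdot x_{<i}+o_i\rceil,\qquad i=d,\dots,1, \tag{2}$$

which updates one coordinate per layer. The weights are trained with $o_i=0$, by projected stochastic gradient descent on $\frac12r_i^2+\frac12\|w_i\|^2$ with the identity straight-through estimator and iterate averaging. Afterwards we draw each $o_i$ uniformly from $[-\frac12,\frac12]$ and fit a discrete Gaussian to each $r_i$.

**Theorem 5.** *Fix $L$ and $C_0$. Let $p$ have mean zero and variance $\sigma^2$. Fix the splits and weights, and suppose that each map $y\mapsto t_l(y)+W_ly$ is linear with norm at most $C_0$. Then the procedure above, using samples only, reaches in polynomial time*

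$$\mathbb E\,\ell(x)\le\frac d2\log\big(2\pi e(\sigma^2+C)\big)+1,$$

*where $C$ depends only on $L$ and $C_0$.*

**Corollary 6.** *Assume LWE. Let $L$ be constant, let the $t_l$ be linear with bounded norms, and let $\tau=d^{-1/2}$. Let $p$ be the discrete Gaussian of scale $\sigma=d^{\gamma}$, with $0<\gamma<\frac12$ fixed, truncated at $\pm d\sigma$. Condition on the event that all $\|W_l\|\le3$, which has probability $1-e^{-\Omega(d)}$. Then every efficient learner has expected excess rate $\Omega(4^{-H})$ bits per dimension, and straight-through training has expected excess rate $O(4^{-H})$.*

Both statements are proved in Appendix D. On this family, no estimator or architecture reduces the excess of straight-through training by more than a constant factor. This is consistent with the experiments of van den Berg et al. (2021), although their data and models are different.

## 6 Does the gap grow with depth?

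Theorem 3 uses only the first two layers. The input of a later pair has dependent coordinates, so the same reduction does not immediately apply to it. However, once one pair has been made noisy, its Bernoulli bits supply conditionally independent coordinates for the next. These bits have width of order one, which is why Lemma 2(b) needs larger weights.

**Theorem 7.** *Assume LWE and $\tau^2d\ge d^\varepsilon$ for a fixed $\varepsilon>0$. For every even $L\le\mathrm{poly}(d)$ and all translation networks, every efficient learner satisfies*

$$\mathbb E\,\ell(x)\ge \frac{dL}{2500}$$

*for large $d$. This holds even if the learner is given all parameters except the keys.*

The proof, in Appendix E, follows two runs of the noisy model. The Bernoulli bits separate runs that are close, and the weights push separated runs further apart. We have not optimized the constant. In this regime the magnitude of the data can grow with depth, but its entropy remains $dH$.

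The continuous counterpart behaves very differently. With linear layers and Gaussian latents it generates a Gaussian law. The sample mean and covariance learn that law to vanishing relative entropy from $\mathrm{poly}(d)$ samples. By affine equivariance, the error does not depend on the weights or the depth.

## 7 Conclusion

We studied whether integer flows can be learned from their own samples. Under LWE, random splits and a sufficiently strong random perturbation make part of the rounding pseudorandom, whatever the translation networks are. This costs every efficient learner at least $\Delta(p)/16-2/d$ bits per dimension. For shallow linear flows with Gaussian latents, straight-through training matches this cost up to a constant factor. Under stronger perturbations the rate of every efficient learner grows at least linearly with depth.

These results concern data generated by a flow, and they do not determine the best rate on natural images. They also rely on consecutive layers sharing both updated and untouched coordinates. Whether strictly alternating splits are as hard to learn remains open.

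## Appendix A: Pseudorandomness of rounding

Put $B_l=\emptyset$ for $l>L$. Call the splits *regular* if, for every odd $l<L$,

$$|B_l\setminus(B_{l+1}\cup B_{l+2})|\ge\frac d8,\qquad |(B_l\cap B_{l+1})\setminus(B_{l+2}\cup B_{l+3})|\ge\frac d{32}. \tag{3}$$

The two means are at least $9d/64$ and $9d/256$. By Hoeffding's inequality for sampling without replacement, the splits are regular with probability $1-e^{-\Omega(d)}$.

We repeatedly use the following consequence of the uniform biases.

**(U)** Fix the input of a pair and all its parameters except the biases on $S$. Then the residues of $\alpha_i,\beta_i$ modulo 1, for $i\in S$, are independent and uniform. In particular, the $f_i$ are independent and uniform.

*Proof of Lemma 2.* We may assume that the splits are regular. Make the coordinates of the sets $S$ noisy one at a time, taking the pairs in generative order. There are at most $Ld$ steps. A successful distinguisher therefore has inverse-polynomial advantage at one step, for infinitely many $d$. Suppose that this step concerns coordinate $i$ of a pair with sets $S,F$, and that the distinguisher uses $N$ samples. We build a distinguisher for LWE in dimension $k=\lfloor d^{\varepsilon/2}\rfloor$.

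**Blocks.** Let $y$ be the input of the pair. For the first pair, let the *context* be empty and call all coordinates of $F$ active. For a later pair, let the context be the input of the previous pair. Call a coordinate of $F$ active if it lies in the set $S$ of that previous pair, which is already noisy.

In both cases, given the parameters and the context, the coordinates of $y$ are independent and efficiently samplable. By (3), we can partition $F$ into blocks $I_1,\dots,I_k$, each with at least $m=\lfloor d/(32k)\rfloor$ active coordinates.

**Equidistribution.** Draw $g\sim N(0,\frac{\tau^2}2\mathrm{Id}_F)$ independently of everything else. For a block $I$, let $\nu$ be the law of $g_I\cdot y_I\bmod1$ given $g$, the parameters and the context. Let $y'$ be a conditionally independent copy of $y$. For every integer $h\ge1$,

$$\mathbb E|\hat\nu(h)|^2=\mathbb E\exp\big(-\pi^2\tau^2h^2\|y_I-y'_I\|^2\big).$$

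For the first pair, the definition of width bounds this by $[1-\frac14(1-e^{-\pi^2\tau^2\omega^2})]^m$.

For a later pair, an active coordinate $j$ differs between $y$ and $y'$ with probability $2f_j(1-f_j)$. By (U) applied to the previous pair, these probabilities are independent with mean $1/3$. The bound is then $[1-\frac13(1-e^{-\pi^2\tau^2})]^m$.

Hypothesis (b) implies $\Gamma\ge d^\varepsilon$, since $\omega\ge1$. So in every case needed, $\mathbb E|\hat\nu(h)|^2\le\mu:=\exp(-cd^{\varepsilon/2})$.

The Erdős–Turán inequality states that, for every integer $K\ge1$,

$$\sup_{\text{arcs }E}\big|\nu(E)-|E|\big|\le C\Big(\frac1K+\sum_{h=1}^K\frac{|\hat\nu(h)|}h\Big).$$

With $K=\lceil\mu^{-1/2}\rceil$, the right side has negligible expectation. By Markov's inequality, except with negligible probability, $\nu$ gives every bin $[j/q,(j+1)/q)$ mass $1/q\pm\mathrm{negl}$.

**Simulation.** The reduction draws $g$ and all parameters except row $i$ of the current key. For each LWE sample $(a,v)$ it does the following.

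1. Draw a fresh context and the coordinates of $y$ outside $F$.
2. For each $j$, resample $y_{I_j}$ until $g_{I_j}\cdot y_{I_j}\bmod 1$ lies in $[a_j,a_j+1/q)$, giving up after $dq$ trials.
3. Compute the values $\alpha_i^0,\beta_i^0$ that omit the key, and update coordinate $i$ by $\lfloor\alpha_i^0+v\rceil+\lfloor\beta_i^0-v\rceil$.
4. Complete the sample as in the two adjacent hybrids, which agree on all other operations.

By equidistribution, step 2 fails with negligible probability. Since $a$ is uniform, the joint law of $g$, the parameters and the $N$ inputs $y$ is negligibly close to the law obtained without rejection.

If $v$ is uniform, Lemma 1 shows that the output follows the hybrid in which $i$ is noisy, up to negligible error.

Otherwise $v=\langle a,u\rangle+e \bmod 1$. Define $s_{I_j}=u_jg_{I_j}$. For every $u$, the vector $s$ has law $N(0,\frac{\tau^2}2\mathrm{Id}_F)$, so it is a correctly distributed row of the key. Modulo 1, the distance from $s\cdot y_F$ to $v$ is at most $\delta=k/q+\max|e|$. The update in step 3 is 1-periodic in $v$. It therefore agrees with the true update for the row $s$, unless $\alpha_i$ or $\beta_i$ lies within $\delta$ of $\mathbb Z+\frac12$. The biases of the current pair were not used to generate $y$ or $s$, so by (U) this has probability at most $4\delta$.

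The total simulation error is at most $4N\delta+\mathrm{negl}$. Choosing the constant in the LWE assumption large enough makes this less than half the advantage at the chosen step. This contradicts LWE. ∎

## Appendix B: The efficient rate

*Proof of Theorem 3.*

**Computing $\ell^*$.** Given $x$ and $\theta$, invert layers $L,\dots,3$. The coordinates in $A_2$ are unchanged by layer 2, so we can undo that layer on $B_2\setminus B_1$. This gives $z_{A_1}$, and we can then undo layer 1 on $B_1\setminus B_2$. We now know $z_j$ for all $j\notin S$, and hence $\alpha_i+\beta_i$ for $i\in S$. Subtracting $\lfloor\alpha_i+\beta_i\rfloor$ gives $z_i+\xi_i$.

This procedure is a bijection of $\mathbb Z^d$ that does not use the key. Writing $p_f(n)=(1-f)p(n)+fp(n-1)$, we obtain

$$\ell^*(x)=-\sum_{j\notin S}\log p(z_j)-\sum_{i\in S}\log p_{f_i}(z_i+\xi_i). \tag{4}$$

**Its mean.** In the true flow, $\xi_i=\lfloor\alpha_i\rceil+\lfloor\beta_i\rceil-\lfloor\alpha_i+\beta_i\rfloor$. This depends only on the residues of $\alpha_i$ and $\beta_i$. By (U) and Lemma 1, $f_i$ is uniform and independent of $z$, and $\xi_i$ is Bernoulli with mean $f_i$ given $(z,f_i)$. Each term of the second sum in (4) thus contributes $H+\Delta(p)$ in expectation. Since $\mathbb E|S|=d/16$, the formula follows.

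**The bound on $\Delta$.** Let $T$ be the total variation distance between $Z$ and $Z+1$. Testing on half-lines gives $T\ge\max_n p(n)\ge2^{-H}$. In nats, Pinsker's inequality gives

$$H(Z+\xi_f)-H(Z)=(1-f)\,\mathrm{KL}(p_0\|p_f)+f\,\mathrm{KL}(p_1\|p_f)\ge2f(1-f)T^2 .$$

Integrating over $f$ gives the claim.

**The lower bound.** Suppose first that the training and test samples come from $\tilde P_\theta$. Given $\theta$, the test point is independent of $\ell$. The usual competitive optimality argument for Shannon codes gives

$$\Pr[\ell(x)\le\ell^*(x)-b\mid\theta,\ell]\le\sum_x2^{-\ell(x)-b}\le2^{-b}. \tag{5}$$

The event can be tested efficiently from $\theta$ and the samples. Lemma 2(a) therefore transfers (5) to the true flow with negligible error. The error is uniform in $b$, because the distinguisher may take $b$ as advice.

Let $n_p$ be the support size of $p$. By the distributional description above, each term in (4) exceeds $\log(n_p+1)+b$ with probability at most $2^{-b}$. For $B=d(\log(n_p+1)+d)$, it follows that $\mathbb E(\ell^*-B)_+$ is negligible. As $\ell\ge0$,

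$$\mathbb E(\ell^*-\ell)_+\le\int_0^B(2^{-b}+\mathrm{negl})\,db+\mathrm{negl}\le2 \tag{6}$$

for large $d$. ∎

## Appendix C: Statistical queries

*Proof of Theorem 4.* A Gaussian of variance $v$, reduced modulo 1, is within total variation distance $2e^{-2\pi^2v}$ of uniform. This follows from its Fourier series.

Let $z,z'$ be independent latents, and let $D$ be the distance from $z'_F$ to the span of $z_F$. For a row $s$ of the key, the conditional variance of $s\cdot z'_F$ given $s\cdot z_F$ is $\tau^2D^2/2$. Hence, for fixed $z,z'$, the law of $(Gz_F,Gz'_F)\bmod1$ is within

$$2|S|\big(e^{-\pi^2\tau^2\|z_F\|^2}+e^{-\pi^2\tau^2D^2}\big) \tag{7}$$

of uniform.

The width condition implies $\Pr[|Z-t|\ge\omega/2]\ge1/8$ for every real $t$. Fix $z$ and choose $d/4$ disjoint pairs of coordinates in $F$. On each pair, take a unit vector orthogonal to the corresponding part of $z$. One of its entries has size at least $1/\sqrt2$, so its inner product with $z'$ has size at least $\omega/\sqrt8$ with probability at least $1/8$.

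These inner products are independent, and their squares sum to at most $D^2$. Thus $\mathbb Ee^{-\pi^2\tau^2D^2}\le e^{-c\Gamma}$. The same bound holds for the other term of (7), since $\|z'_F\|\ge D$ and $z'$ has the law of $z$. As $|S|\le d/4$, the mean of (7) is at most $de^{-c\Gamma}$.

Fix $\theta$ and write $x=\Psi(z,Gz_F\bmod1)$. By Lemma 1, $\tilde P_\theta$ is the law of $\Psi(z,U)$ for uniform $U$. For a query $\phi$, put

$$\psi(z,U)=\phi(\Psi(z,U))-\mathbb E_{U'}\phi(\Psi(z,U')).$$

Then $|\psi|\le2$, and $\psi$ has mean zero in $U$. With $P$ the true data law,

$$\mathbb E_G\big(\mathbb E_P\phi-\mathbb E_{\tilde P_\theta}\phi\big)^2=\mathbb E_{z,z',G}\,\psi(z,Gz_F)\,\psi(z',Gz'_F)\le8de^{-c\Gamma}.$$

Answer each query with $\mathbb E_{\tilde P_\theta}\phi$ whenever this is valid. Fix the learner's coins and consider the run in which all answers have this form. Its queries and output do not depend on $G$. By Chebyshev's inequality, the actual run differs from it with probability at most $8N\eta^{-2}de^{-c\Gamma}$.

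Averaged over $G$, the test point has a law within $de^{-c\Gamma}$ of $\tilde P_\theta$. Applying (5) to the output of this run completes the proof. ∎

## Appendix D: Straight-through training

*Proof of Theorem 5.*

**Second moments.** Each layer has the form $y\mapsto M_ly+e_l$, where $\det M_l=1$, $\|M_l^{\pm1}\|\le1+C_0$ and $\|e_l\|_\infty\le1$. Since the bias is uniform, $e_l$ has mean zero given $z$ and the earlier biases. With $M=M_L\cdots M_1$, it follows that

$$x=M(z+\zeta),\qquad\|\zeta\|^2\le Cd,\qquad\mathbb E[z\cdot\zeta]=0 .$$

Let $\Sigma=\mathbb E[xx^\top\mid\text{biases}]$. Apply the arithmetic–geometric mean inequality to the eigenvalues of $M^{-1}(\Sigma+4\,\mathrm{Id})M^{-\top}$, and then Jensen's inequality. This gives

$$\mathbb E\log\det(\Sigma+4\,\mathrm{Id})\le d\log(\sigma^2+C). \tag{8}$$

**Training.** Fix the biases of the data flow and a coordinate $i$. Let $1\le R\le\mathrm{poly}(d)$ be an a priori bound on $\|x\|$. Define

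$$Q(w)=\mathbb E(x_i-w\cdot x_{<i})^2+\|w\|^2+1 .$$

Let $w^*$ be its minimizer and $v_i$ its minimum. Comparing with $w=0$ shows that $\|w^*\|\le R$. For $\delta=w-w^*$, put

$$D(w)=Q(w)-v_i=\mathbb E(\delta\cdot x_{<i})^2+\|\delta\|^2 .$$

A straight-through step adds $\rho h$ to $w$, where $h=r_ix_{<i}-w$ and $\rho$ is the learning rate. It then projects onto the ball of radius $R$. We have $\|h\|\le4R^3$. Because the rounding error is at most $\frac12$,

$$\mathbb E[\delta\cdot h\mid w]\le-D+\tfrac12\sqrt D\le-\tfrac12D+\tfrac18 .$$

With $\rho=1/(64R^6)$, one step therefore gives

$$\mathbb E\big[\|\delta_{\mathrm{new}}\|^2\mid w\big]\le\|\delta\|^2-\rho D+\rho/2 .$$

Sum this over $\lceil2R^2/\rho\rceil$ steps starting from $w=0$. By convexity, the averaged iterate satisfies $\mathbb ED\le1$.

**The base distribution.** Let $m_i$ be the second moment of $r_i$ for the final weights and offset. For uniform $o_i$, the variable $\lfloor t+o_i\rceil$ has mean $t$ and variance at most $\frac14$. Hence $\mathbb Em_i\le v_i+\frac14$.

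Code $r_i$ with probabilities proportional to $e^{-r^2/(2s)}$, where $s$ is one plus the empirical mean of $r_i^2$ on fresh samples. By Poisson summation, the normalizing constant is at most $\sqrt{2\pi(s+1)}$ for $s\ge1$. The expected cost in nats is thus at most

$$\frac{m_i}{2s}+\frac12\ln\big(2\pi(s+1)\big).$$

At $s=m_i+1$ this is at most $\frac12\ln(2\pi e(m_i+2))$. It is $\mathrm{poly}(d)$-Lipschitz in $s\ge1$, and $|r_i|\le\mathrm{poly}(d)$. Polynomially many samples therefore make the expected cost of estimation at most $1/d$ bits.

By Jensen's inequality, the total expected length is at most

$$1+\tfrac12\sum_i\log\big(2\pi e(v_i+3)\big).$$

The $i$th successive Schur complement of $\Sigma+4\,\mathrm{Id}$ equals $\min_w[Q(w)+3\|w\|^2+3]$, which is at least $v_i+3$. Hence $\prod_i(v_i+3)\le\det(\Sigma+4\,\mathrm{Id})$, and (8) finishes the proof. ∎

*Proof of Corollary 6.* By Poisson summation, $p$ has variance $\sigma^2+o(1)$ and entropy $H=\frac12\log(2\pi e\sigma^2)+o(\sigma^{-2})$. It has width $\sigma$, so $\Gamma=d^{2\gamma}$. Theorem 5 gives total excess $O(d/\sigma^2)+1$.

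For the lower bound, the excluded event contributes negligibly to $\mathbb E\ell^*$, by the tail bound preceding (6). Theorem 3 and (6) therefore give total excess $\Omega(d/\sigma^2)-3$ after conditioning. Finally, $d/\sigma^2\to\infty$ and $\sigma^{-2}=\Theta(4^{-H})$. ∎

## Appendix E: Growth with depth

*Proof of Theorem 7.* Fix regular splits and make every pair noisy. Run the model twice with shared random parameters, but with independent latents and bits. We bound the probability that the two outputs coincide.

At the entry of pair $(l,l+1)$, let $r$ be the Euclidean norm on $A_l$ of the difference between the runs. Let $r'$ be the corresponding norm on $A_{l+2}$ at the exit of the pair. Put $n=d/8$, $r_0=\sqrt d/16$, and

$$\Phi(r)=\begin{cases}1,&r<r_0,\\ 2^{-d}(r_0/r)^{n/2},&r\ge r_0.\end{cases}$$

We claim that, given both runs up to the entry of the pair,

$$\mathbb E\,\Phi(r')\le2^{-d/1000}\,\Phi(r). \tag{9}$$

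**Case $r<r_0$.** By (3), we can choose $d/32$ coordinates in $S\cap A_{l+2}$. Condition on all parameters of the pair except the biases on $S$. The exit differences at the chosen coordinates are then independent.

Given the biases and the second run's bit, the difference at coordinate $i$ is nonzero with probability at least $\min\{f_i,1-f_i\}$, where $f_i$ refers to the first run. By (U), this has mean $1/4$.

If $r'<r_0$, then fewer than $d/256$ of the chosen differences are nonzero. By Hoeffding's inequality this has probability at most $e^{-d/1024}$. Thus $\mathbb E\Phi(r')\le e^{-d/1024}+2^{-d}$, which gives (9) for large $d$.

**Case $r\ge r_0$.** By (3), we can choose $n$ coordinates in $B_l\setminus(B_{l+1}\cup B_{l+2})$. Their exit differences have the form $m+g+e$. Here $m$ is determined by the past, $g\sim N(0,\tau^2r^2\mathrm{Id}_n)$ comes from $W_l$, and $\|e\|_\infty\le1$.

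A ball of radius $t$ in $\mathbb R^n$ has volume at most $(2\pi et^2/n)^{n/2}$. For $t\ge r_0$ we have $t+\sqrt n\le7t$. Bounding the Gaussian density by its maximum gives

$$\Pr[r'\le t]\le\Pr\big[\|m+g\|\le 7t\big]\le\Big(\frac{\lambda t}r\Big)^n,\qquad\lambda=\frac{7\sqrt e}{\tau\sqrt n}.$$

Put $X=r/(\lambda\max\{r',r_0\})$. Then $\Pr[X\ge t]\le t^{-n}$ for all $t>0$, so $\mathbb EX^{n/2}\le2$. Consequently

$$\mathbb E\,\Phi(r')\le\mathbb E\Big(\frac{r_0}{\max\{r',r_0\}}\Big)^{n/2}\le2\lambda^{n/2}\Big(\frac{r_0}r\Big)^{n/2}=2^{d+1}\lambda^{d/16}\,\Phi(r).$$

Since $\tau^2d\ge d^\varepsilon$, we have $\lambda\to0$. This proves (9).

**From collisions to code length.** Initially $\Phi\le1$, and equal outputs force $\Phi=1$ at the end. Iterating (9) shows that the collision probability, averaged over the weights and biases, is at most $2^{-dL/2000}$.

Shannon entropy is at least the negative logarithm of the collision probability. By Jensen's inequality and the probability of regularity, the entropy of the noisy model given its parameters has mean at least $(1-o(1))\,dL/2000$.

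For fixed parameters, that model has at most $2^B$ outputs, where now $B=d\log n_p+Ld$. On its support, $\sum_x2^{-\min\{\ell(x),B\}}\le2$. A learner trained and tested on the noisy model therefore satisfies

$$\mathbb E\min\{\ell(x),B\}\ge(1-o(1))\frac{dL}{2000}-1 .$$

The quantity $\min\{\ell(x),B\}$ is efficiently computable and lies in $[0,B]$, with $B\le\mathrm{poly}(d)$. By Lemma 2(b), its mean changes negligibly when the samples come from the true flow. Hence $\mathbb E\ell(x)\ge dL/2500$ for large $d$. ∎
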